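# A Short Proof of the Two-Message Achievability Theorem for Cache-aided Multiuser Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided multiuser private information retrieval (MuPIR), $K_{\rm u}$ users with caches retrieve messages over a broadcast link from $N$ non-colluding replicated databases, none of which may learn anything about the demands. For two messages and all $K_{\rm u},N\ge2$, Zhang, Wan, Sun, Ji and Caire achieved a family of memory-load pairs with uncoded prefetching through an interference alignment design. We give a short, self-contained proof of their theorem with the same placement, message size and download. Our queries are the coefficient matrices of the Maddah-Ali and Niesen (MAN) caching scheme, shifted by one uniformly random matrix. Privacy holds because every query is uniform, and adding answers reduces decoding to ordinary MAN decoding. The argument also applies to any number $K$ of messages and any binary linear caching code. As a consequence, for $2\le K\le K_{\rm u}$, we determine the optimal load under uncoded prefetching for memory sizes up to an explicit threshold.

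## I. Introduction

Private information retrieval (PIR) [1] lets a user fetch a message from replicated databases without telling any one of them which message it wants. Its capacity was found by Sun and Jafar [2], and by Tandon [3] for a user whose cache is known to the databases. Coded caching [4] instead uses the caches of many users to serve them all with one broadcast. Cache-aided MuPIR [5] combines the two problems. The *product design* of [5] places the PIR code of [2] inside the MAN scheme and is optimal within a factor of $8$. Later work reduced its message size and upload cost at the price of a higher load [6], and treated small coded caches under a modified placement model [7].

For two messages, Zhang, Wan, Sun, Ji and Caire [8] improved on the load of the product design. Their proof, the only one we know, treats each group of $t+1$ users separately and divides the group according to its demands. Each member receives aligned coefficients for the unwanted message and a randomly permuted invertible $N\times N$ coefficient matrix for the wanted one. A user cancels the interference and inverts a matrix in every group containing it, and then recovers further bits from the other groups.

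This paper proves the theorem of [8] without these coefficient designs, rank conditions or distinctions between demands. The starting point is a count. The download in [8] is exactly that of a *non-private* scheme which sends $N-1$ MAN broadcasts together with the uncached part of each message. We mask each uncached part with random linear combinations of its own message, and add the sum of the masked parts to every MAN broadcast. This costs no extra download and makes every query uniformly random.

The ingredients have the following origins. The message splitting, the placement, the format of the answers and the final recovery of the uncached bits are taken from [8]. The multicast sums are those of [4]. Hiding a query by a uniform shift goes back to [1]; see [9] for many databases, [10] for retrieving functions, and [11], [12] for its use in coded caching. Our contribution is the observation that one such shift can replace the whole alignment construction.

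*Notation convention:* We write $[n]=\{1,\ldots,n\}$ and $A_{1:n}=(A_1,\ldots,A_n)$. Bits, vectors and matrices are over $\mathbb F_2$, and $\binom nk=0$ for $k>n$.

## II. Problem Formulation

We use the model of [5], [8]. Each of $N\ge2$ databases (DBs) stores $K$ independent messages $W_1,\ldots,W_K$, uniform on $\mathbb F_2^L$. Before the demands are known, each user $u\in[K_{\rm u}]$ fills a cache $Z_u$ with at most $ML$ bits. The DBs know the caches. Prefetching is *uncoded* if each cache is a fixed subset of the library bits.

User $u$ then demands $W_{\theta_u}$. The demand vector $\boldsymbol\theta=(\theta_1,\ldots,\theta_{K_{\rm u}})$ has full support on $[K]^{K_{\rm u}}$ and is independent of the messages. Knowing $\boldsymbol\theta$, the users jointly draw queries $Q_{1:N}$, independently of the message values. DB $n$ receives $Q_n$ and broadcasts an answer $A_n$, which is a function of $Q_n$ and $W_{1:K}$. Decodability requires, for every value of $\boldsymbol\theta$,

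$$H(W_{\theta_u}\mid Q_{1:N},A_{1:N},Z_u)=0,\qquad u\in[K_{\rm u}], \tag{1}$$

and privacy requires

$$I(\boldsymbol\theta;\,Q_n,A_n,W_{1:K},Z_{1:K_{\rm u}})=0,\qquad n\in[N]. \tag{2}$$

The *load* is $\sum_n H(A_n)/L$, which is at most the number of downloaded bits divided by $L$. A pair $(M,R)$ is *achievable* if a scheme with memory $M$ satisfies (1) and (2) with load at most $R$. As usual, limits of achievable pairs count as achievable. This convention is needed only for irrational $M$.

## III. Main Result

**Theorem 1** ([8, Theorem 1]). *Let $K=2$, $K_{\rm u}\ge2$ and $N\ge2$. For $t\in[K_{\rm u}-1]$, put*

$$L_t=(N-1)\binom{K_{\rm u}}{t}+\binom{K_{\rm u}}{t+1},$$

$$M_t=\frac{2(N-1)\binom{K_{\rm u}-1}{t-1}}{L_t},\qquad R_t=\min\left\{\frac{(N+1)\binom{K_{\rm u}}{t+1}}{L_t},\;2-M_t\right\}. \tag{3}$$

*The pairs $(M_t,R_t)$, and the lower convex envelope of these pairs together with $(0,2)$ and $(2,0)$, are achievable with uncoded prefetching.*

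*Proof.* Section V achieves the first term of the minimum at memory $M_t$. Broadcasting the whole library achieves $(0,2)$, and caching it achieves $(2,0)$.

Any rational convex combination of these schemes is obtained by memory sharing: cut the messages in the given proportions and run the schemes on the parts with independent randomness. Cache sizes and downloads add. Given $\boldsymbol\theta$, a DB's views of the parts are independent and their laws do not depend on $\boldsymbol\theta$, so (2) is preserved. This gives the envelope, and also the pair $(M_t,2-M_t)$, which lies on the segment from $(0,2)$ to $(2,0)$. ∎

The three corollaries below play no part in the proof of Theorem 1. The first was proved in [8], and we shorten its proof as well.

**Corollary 1 (Comparison with the product design).** *For $K=2$, $K_{\rm u},N\ge2$ and every $M\in[0,2]$, the envelope in Theorem 1 is at most the load of the product design.*

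*Proof.* See Appendix A. ∎

For the next statement, a *binary linear $(m,r)$ caching code* is a non-private scheme for $K_{\rm u}$ users and a library $\mathbf w$ of $K$ messages of $F$ bits each. Its caches hold $mF$ bits. For each $\boldsymbol\theta$ it has a matrix $\mathbf C^{\boldsymbol\theta}$ with $rF$ rows, such that every user can decode its demand from its cache and $\mathbf C^{\boldsymbol\theta}\mathbf w$.

**Corollary 2 (Any linear caching code).** *If a binary linear $(m,r)$ caching code exists for $K$ messages and $K_{\rm u}$ users, then for every $N\ge2$ the MuPIR pair*

$$\frac{N-1}{N-1+r}\,(m,r)+\frac{r}{N-1+r}\,(0,K) \tag{4}$$

*is achievable. The prefetching is uncoded if that of the code is.*

**Corollary 3 (Optimality for small memory).** *Let $2\le K\le K_{\rm u}$ and $N\ge2$. Under uncoded prefetching, the optimal MuPIR load equals $K-\frac{K+1}{2}M$ whenever*

$$0\le M\le M^\star=\frac{2K(N-1)}{2K_{\rm u}(N-1)+K(2K_{\rm u}-K-1)}.$$

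*Proofs.* See Appendix B. ∎

For $K=2$ and $K_{\rm u}\in\{2,3\}$, Corollary 3 recovers [8, Corollary 2].

## IV. Example

We achieve $(M,R)=(1,3/4)$ for $(K,K_{\rm u},N)=(2,3,2)$, which is the case $t=2$.

*1) Cache placement:* Write the messages as $(a_1,a_2,a_3,a_4)$ and $(b_1,b_2,b_3,b_4)$. User $u$ stores $a_i$ and $b_i$ for $i\in[3]\setminus\{u\}$. Nobody stores $a_4$ or $b_4$.

*2) Private delivery:* Let $\boldsymbol\theta=(1,2,2)$, for which the MAN broadcast is $a_1+b_2+b_3$. The users draw independent uniform $\mathbf g,\mathbf h\in\mathbb F_2^3$ and send them to DB 2, which returns

$$p=a_4+\sum_{i=1}^3 g_ia_i,\qquad q=b_4+\sum_{i=1}^3 h_ib_i .$$

DB 1 receives $\mathbf g+(1,0,0)$ and $\mathbf h+(0,1,1)$. It forms the corresponding two bits and returns only their sum, which is $p+q+(a_1+b_2+b_3)$.

The three downloaded bits add up to $a_1+b_2+b_3$, from which users 1, 2 and 3 obtain $a_1$, $b_2$ and $b_3$ respectively. User 1 then reads $a_4$ from $p$, and the others read $b_4$ from $q$. Whatever the demands, each DB receives six uniform bits.

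## V. General Achievable Scheme

Fix $t\in[K_{\rm u}-1]$ and take $L=L_t$. Below, $\mathcal T$ and $\mathcal S$ denote subsets of $[K_{\rm u}]$ of sizes $t$ and $t+1$ respectively.

*1) Cache placement:* Split each message as $W_k=(\mathbf x_k,\mathbf y_k)$. The vector $\mathbf x_k$ has one bit $x_k(n,\mathcal T)$ for each $n\in[N-1]$ and each $\mathcal T$. The vector $\mathbf y_k$ holds the remaining $\binom{K_{\rm u}}{t+1}$ bits. User $u$ stores all bits $x_k(n,\mathcal T)$ with $u\in\mathcal T$.

*2) Private delivery:* Stack $\mathbf x_1$ and $\mathbf x_2$ into a column $\mathbf x$. For $n\in[N-1]$, let $\mathbf C_n$ be the matrix, with one row for each $\mathcal S$, that computes the MAN sums

$$(\mathbf C_n\mathbf x)_{\mathcal S}=\sum_{v\in\mathcal S}x_{\theta_v}(n,\mathcal S\setminus\{v\}). \tag{5}$$

The users draw a uniformly random matrix $\mathbf G=[\mathbf G_1,\mathbf G_2]$ of the same size, independent of $\boldsymbol\theta$ and the messages. Its columns are split so that $\mathbf G\mathbf x=\mathbf G_1\mathbf x_1+\mathbf G_2\mathbf x_2$. The queries and answers are

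$$\begin{aligned}
Q_n&=\mathbf G+\mathbf C_n, & A_n&=Q_n\mathbf x+\mathbf y_1+\mathbf y_2, && n\in[N-1],\\
Q_N&=\mathbf G, & A_{N,k}&=\mathbf G_k\mathbf x_k+\mathbf y_k, && k\in[2],
\end{aligned} \tag{6}$$

where $A_N=(A_{N,1},A_{N,2})$.

*Decodability:* By (6), every user can compute

$$A_n+A_{N,1}+A_{N,2}=\mathbf C_n\mathbf x,\qquad n\in[N-1]. \tag{7}$$

If $u\notin\mathcal T$, take $\mathcal S=\mathcal T\cup\{u\}$ in (5). The term $v=u$ is $x_{\theta_u}(n,\mathcal T)$, and user $u$ has cached every other term because $u\in\mathcal S\setminus\{v\}$. Thus user $u$ learns all of $\mathbf x_{\theta_u}$, and then $\mathbf y_{\theta_u}=A_{N,\theta_u}+\mathbf G_{\theta_u}\mathbf x_{\theta_u}$.

*Privacy:* Given $\boldsymbol\theta$ and the messages, $Q_n$ is a fixed shift of $\mathbf G$ and is therefore uniform. Hence $(Q_n,W_1,W_2)$ is independent of $\boldsymbol\theta$. The answer $A_n$ and the caches are functions of this triple, so (2) holds.

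*Performance:* Each cache holds $2(N-1)\binom{K_{\rm u}-1}{t-1}$ bits. The answers are $N+1$ vectors of $\binom{K_{\rm u}}{t+1}$ bits each. Dividing by $L_t$ gives $M_t$ and the first term of the minimum in (3). This completes the proof of Theorem 1. ∎

*Remark (Query size).* The load does not count the queries, so we used a fully random $\mathbf G$. The same proof works if $\mathbf G$ is uniform on any subspace containing every possible $\mathbf C_n$. By (5), $\mathbf C_n$ is a sum of $K_{\rm u}$ matrices, of which the $v$-th depends only on $(v,\theta_v,n)$. These matrices span a space of dimension at most $2K_{\rm u}(N-1)$, so that many query bits per DB suffice.

## VI. Conclusion

The two-message MuPIR theorem of [8] follows from one random shift of the MAN coefficients and the identity (7). Because the shift does not depend on the structure of the caching code, the same proof applies to any binary linear caching code and any number of messages.

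## Appendix A: Proof of Corollary 1

For $t\in[K_{\rm u}]$, put $m=2t/K_{\rm u}$ and $r=(K_{\rm u}-t)/(t+1)$. The load of the product design is the lower convex envelope of $(0,2)$ and the pairs $\big(m,\min\{(1+1/N)r,\,2-m\}\big)$. The envelope $R(\cdot)$ of Theorem 1 is convex and satisfies $R(M)\le2-M$. It therefore suffices to show that $R(m)\le(1+1/N)r$ for $t\in[K_{\rm u}-1]$.

Dividing the numerators and denominators in (3) by $\binom{K_{\rm u}}t$ gives

$$M_t=\frac{(N-1)m}{N-1+r}\le m,\qquad R_t\le\frac{(N+1)r}{N-1+r}.$$

Memory sharing between $(M_t,R_t)$ and $(2,0)$ now yields

$$R(m)\le\frac{2-m}{2-M_t}\,R_t\le\frac{(N+1)\,r\,(2-m)}{(N-1)(2-m)+2r}\le\frac{N+1}{N}\,r .$$

The last step uses $2r\ge2(K_{\rm u}-t)/K_{\rm u}=2-m$, which holds because $t+1\le K_{\rm u}$. ∎

## Appendix B: Proofs of Corollaries 2 and 3

*Corollary 2.* Let $W_k=(\mathbf x_k,\mathbf y_k)$, where $\mathbf x_k$ consists of $N-1$ blocks of $F$ bits and $\mathbf y_k$ has $rF$ bits. For each $n\in[N-1]$, apply the code's placement to the $n$-th blocks of the $K$ messages, and let $\mathbf C_n$ apply $\mathbf C^{\boldsymbol\theta}$ to these blocks. Use (6) with $\mathbf G=[\mathbf G_1,\ldots,\mathbf G_K]$, with $k\in[K]$, and with $\sum_k\mathbf y_k$ in place of $\mathbf y_1+\mathbf y_2$.

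Then $A_n+\sum_kA_{N,k}=\mathbf C_n\mathbf x$, so user $u$ decodes $\mathbf x_{\theta_u}$ by the code's rule and $\mathbf y_{\theta_u}$ as before. The privacy argument is unchanged. The message size is $(N-1+r)F$, the cache size is $(N-1)mF$, and the download is $(N-1+K)rF$. This gives (4). ∎

*Corollary 3, achievability.* We use the code of [13, Sec. IV-B] with $t=1$. Each message has $K_{\rm u}$ bits, and user $u$ stores the $u$-th bit of each. It is proved there that, when $d$ distinct messages are demanded, $\binom{K_{\rm u}}2-\binom{K_{\rm u}-d}2$ of the MAN sums suffice for all users to decode. Since $d\le K$, padding with zero rows gives a binary linear code with

$$m=\frac K{K_{\rm u}},\qquad r=\frac{K(2K_{\rm u}-K-1)}{2K_{\rm u}}=K-\frac{K+1}2\,m .$$

Both $(m,r)$ and $(0,K)$ lie on the line $R=K-\frac{K+1}2M$. Hence so does the pair (4), whose memory is $M^\star$. Memory sharing with $(0,K)$ covers $[0,M^\star]$.

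*Corollary 3, converse.* This is the index coding argument of [13], [14]. By (2), the law of each $A_n$ is the same for all demands, so we may fix any demand vector. Let $\pi$ be a cyclic shift of $[K]$, and let $\theta_j=\pi(j)$ for $j\in[K]$. Let $\mathcal V$ consist, for each $j\in[K]$, of the bits of $W_{\pi(j)}$ cached by none of the users $1,\ldots,j$.

The bits outside $\mathcal V$, together with $W_{\pi(1)},\ldots,W_{\pi(j-1)}$, determine $Z_j$. By (1) and induction on $j$, the queries, the answers and the bits outside $\mathcal V$ therefore determine $\mathcal V$. Since the queries are independent of the messages,

$$RL\ge|\mathcal V|\ge\sum_{j=1}^K\Big(L-\sum_{i=1}^j z_{i,\pi(j)}\Big),$$

where $z_{i,k}$ is the number of bits of $W_k$ in $Z_i$. The average of $z_{i,\pi(j)}$ over the $K$ cyclic shifts is at most $ML/K$. Hence $R\ge K-\frac{K+1}2M$. ∎
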